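# Backup Placement on Failing Cloudlets of Bounded Load: Near-Optimal Cells and an Uncomputable Large-Network Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mobile Edge Computing (MEC) networks protect Virtualized Network Functions (VNFs) by placing backups on cloudlets. When cloudlets themselves fail, VNFs that share cloudlets no longer fail independently. We study how to maximize the gain in the logarithm of the probability that all requests are served, under hard capacities and a hard budget. We assume that primary instances fail independently, that the numbers of backups per VNF and per cloudlet are bounded, that instance reliabilities are bounded away from 0 and 1, and that cloudlet failure probabilities are bounded away from 1. We first show that no algorithm, whatever its running time, estimates the optimal gain per copy of a repeatedly duplicated network to a requested accuracy. Three backups per VNF and 34 per cloudlet suffice for this. We then show that, for every fixed $\epsilon>0$, a polynomial-time $(1-\epsilon)$-approximation algorithm nevertheless exists. Its placement consists of independent cells whose size does not depend on the network. We finally prove that, once three backups per VNF and 34 per cloudlet are allowed, the necessary cell size grows faster than every computable function of $1/\epsilon$.

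**Index Terms**—Mobile edge computing, backup placement, correlated failures, approximation algorithms, undecidability, subgroup tests

## 1 Introduction

A service in an MEC network is a chain of VNFs, and it works only if each of them works. Providers therefore spend spare computing resource on backups. Li et al. [1] measured the benefit by the sum of the logarithms of the users' reliability improvements. They gave a $\frac{1-\epsilon}{2}$-approximation algorithm that may exceed the budget by a bounded factor. All instances in their model fail independently, so their objective is the gain in the logarithm of the probability that every user is served.

Under independence, only the number of backups of each VNF matters. In a real network, a cloudlet failure removes all backups on that cloudlet at once, and the probability of serving everyone depends on how the backup sets overlap. For identical objects on identical machines, the best design is known: divide the machines into small groups and mirror the same objects within each group [2].

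This raises three questions for heterogeneous networks. Do independent groups of bounded size remain nearly optimal? Can a nearly optimal placement be found efficiently? Can a provider calculate the reliability attainable with a given mix of equipment and demand?

We show that the answers are yes, yes and no. We keep the probability of serving everyone as the objective and add cloudlet failures. Primaries fail independently, each VNF has at most $K$ backups, each cloudlet has room for at most $D$, and the probabilities obey the fixed bounds of Section 3.1. Our contributions are as follows.

- For $K\ge3$ and $D\ge34$, approximating the large-network optimum to a requested accuracy is as hard as the halting problem (Theorem 1). This holds with equal instance reliabilities, no binding budget, and no placement restriction other than capacity.
- For every fixed $\epsilon$, cells of bounded size achieve a $(1-\epsilon)$ fraction of the optimum of any finite network. Such a placement can be found in polynomial time without violating any capacity or the budget (Theorem 2).
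- For $K\ge3$ and $D\ge34$, the large-network optimum thus has a polynomial-time algorithm for each accuracy, but no single algorithm for all accuracies. The necessary cell size outgrows every computable function (Theorem 3).

Section 2 reviews earlier work, and Section 3 defines the problems. Section 4 proves uncomputability. Sections 5 and 6 give the algorithms for finite and large networks, and Section 7 concludes.

## 2 Related Work

Yu and Gibbons [2] identified the best and worst replica assignments for tasks that need all of a set of objects on identical machines. Cidon et al. [3] reduced data loss by limiting the number of distinct replica sets. Mills et al. [4] optimized a lexicographic measure over hierarchical failure domains. Li et al. [5] considered both VNF and cloudlet reliabilities in online request admission. Without cloudlet failures and the budget, the problem of [1] is a multiple knapsack problem, which has an approximation scheme [6]. None of these studies approximates the joint reliability of a heterogeneous network with shared failures.

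Our algorithm combines linear grouping [7] with a compactness argument of Alon, reported in [8]: the local statistics of any bounded-degree graph are close to those of a graph of bounded size.

Our negative result uses the undecidability theorem by which Bowen, Chapman, Lubotzky and Vidick refuted the Aldous–Lyons conjecture [9], [10]. Lyons, Terlov and Vidnyánszky [11] deduced from that theorem that Alon's bound is not computable. Those results allow arbitrary local tests. Here the objective is fixed by the failure model, and the only constraints are knapsack constraints. Our task is to show that these suffice to express every such test.

We also use the correspondence between approximate permutation actions and approximate coverings of complexes (see [12]), and a standard induction for zero-free partition functions (see [13]). Undecidability is known for network coding [14], by different methods.

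## 3 Preliminary

### 3.1 System Model

Let $V$ be the set of cloudlets. Cloudlet $v$ has residual capacity $C(v)$, unit price $\sigma_v\ge0$ and failure probability $q_v$.

Let $U$ be the set of VNFs of all admitted requests, with each occurrence listed separately. The primary instance of $f\in U$ is already placed and works with probability $r_0(f)$. A backup of $f$ has size $c(f)>0$. It works if its cloudlet is up and its software works, and the latter happens with probability $r(f)$. All primary, software and cloudlet failures are mutually independent.

A *placement* $P$ assigns to each VNF a multiset of at most $K$ cloudlets, and $|P|$ is its number of backups. The load of a cloudlet is the total size of its backups. The placement is *feasible* if each load is at most $C(v)$ and $\sum_v\sigma_v\,\mathrm{load}(v)$ is at most the budget $B$.

All data are rational. We fix $K$, $D$ and $0<\gamma\le1/2$, and assume
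$$\gamma\le r_0(f),r(f)\le1-\gamma,\qquad 0\le q_v\le1-\gamma,\qquad C(v)<(D+1)\min_f c(f).$$
The experiments in [1] satisfy these conditions with $K=3$, $D=120$ and $\gamma=0.1$.

### 3.2 Reliability and Utility Gain

Let $X$ be the random set of failed cloudlets, and let $k_f(X)$ count the backups of $f$ outside $X$. All requests are served with probability
$$R(P)=\mathbb E\prod_{f\in U}\Big(1-(1-r_0(f))(1-r(f))^{k_f(X)}\Big).\tag{1}$$
The *utility gain* is $g(P)=\ln\big(R(P)/R(\emptyset)\big)$. When all $q_v=0$ and $r_0=r$, this is the objective of [1], up to the base of the logarithm.

View $P$ as a bipartite multigraph on $U\cup V$ with one edge per backup. A *cell* is a connected component with at least one edge, and its *size* is its number of edges. Different cells are independent, so $g$ is the sum of their gains.

If $F(X)\ge0$ is nonincreasing in $X$, then conditioning on all cloudlets other than $v$ gives
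$$\mathbb E[F(X)\mathbf 1_{v\in X}]\le q_v\,\mathbb E[F(X)].\tag{2}$$

**Lemma 1.** *Let $\alpha_0=\ln(1+\gamma^{K+2})$ and $\alpha_1=(K+3)/\gamma$. Adding one backup raises $g$ by at least $\alpha_0$ and at most $\alpha_1$. Changing every probability by at most $\eta$ within its allowed range changes $g(P)$ by at most $\alpha_1\eta|P|$.*

**Proof.** A new backup of $f$ on $v$ multiplies the factor of $f$ in (1) by a number in $[1,1/\gamma]$. This number is at least $1+\gamma^{K+1}$ when $v\notin X$. The first claim follows from (2).

The derivatives of $g$ in $q_v$, $r(f)$ and $r_0(f)$ have absolute values at most $1/\gamma$, $K/\gamma$ and $2/\gamma$. They vanish at isolated nodes, and each side of the multigraph has at most $|P|$ other nodes. □

### 3.3 Problem Definitions

The *finite problem* asks for a feasible placement of maximum gain $\mathrm{OPT}(I)$ in an instance $I$.

Let $nI$ have $n$ copies of every cloudlet and VNF of $I$, and budget $nB$. Any VNF may use any cloudlet. The sequence $\mathrm{OPT}(nI)$ is superadditive and $O(n)$, so
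$$\mathrm{rate}(I)=\lim_{n\to\infty}\frac{\mathrm{OPT}(nI)}n=\sup_n\frac{\mathrm{OPT}(nI)}n$$
exists. The *large-network problem* asks for an estimate of $\mathrm{rate}(I)$.

## 4 Uncomputability of the Large-Network Problem

We turn a test on permutations into a count of fixed points, encode this count in a triangulated complex, and realize the complex as a network.

### 4.1 Tests on Permutations

An *action* of a finite set of generators assigns to each generator a permutation of a nonempty finite set $\Omega$. Permutations act on the right, and $\mathrm{fix}(w)$ is the number of points fixed by a word $w$.

A *test* consists of finitely many words and a Boolean function $\Phi$. A point *passes* if $\Phi$ accepts the record of which of these words fix it.

**Theorem A ([9], [10]).** *An algorithm maps each Turing machine $T$ to a test and a rational $\delta>0$ with the following properties. If $T$ halts, then all points of some action pass. Otherwise, at least $\delta|\Omega|$ points fail in every action.*

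This is the second main theorem of [9] composed with the main theorem of [10]. A test there draws a random challenge, and we take the conjunction of the challenges of positive probability.

**Lemma 2.** *From $T$ one can compute a finite group presentation with relators of length at most three, a generator $J$, and a list of generators $y_1,\dots,y_{2k}$, such that the following hold.*

*(a) If $T$ halts, some action satisfies all relators, makes $J$ an involution without fixed points, and has $\sum_i\mathrm{fix}(y_i)=k|\Omega|$.*

*(b) Otherwise, every action of the generators has*
$$\sum_i\mathrm{fix}(y_i)\le(k-\delta)|\Omega|+(2k+3)e,$$
*where $e$ is $\mathrm{fix}(J)$ plus the sum, over relators, of the numbers of points they move.*

**Proof.** We extend the generators of the test and declare certain *pairs* of generators. The list $y_1,\dots,y_{2k}$ consists of the members of all $k$ pairs, with repetitions. Call a generator *true* at a point if it fixes that point.

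For each word $w$ of the test, introduce five generators $t_w,c_w^1,c_w^2,d_w^1,d_w^2$, called *bits*. Pair each bit $z$ with a new generator $\bar z$, which represents its negation. Each occurrence of the symbol $\langle z\rangle$ below stands for a product $ab$ of two fresh generators, with declared pairs $(a,z)$ and $(b,z)$.

Write the formula
$$\Phi\big((t_w)_w\big)\ \wedge\ \bigwedge_w\Big(t_w\vee\big[(c_w^1,c_w^2)\ne(d_w^1,d_w^2)\big]\Big)\tag{3}$$
on truth values in conjunctive normal form. Introduce $J$ and impose the following equations:

- $d_w^i=wc_w^iw^{-1}$ and $w=\langle\bar t_w\rangle$, for each test word $w$;
- $\langle z_1\rangle\cdots\langle z_j\rangle=J$, for each clause with literals $z_1,\dots,z_j$;
- $yy'=xJx^{-1}$, with a fresh generator $x$, for each pair $(y,y')$.

Turn each equation into a relator, and split it into relators of length at most three by naming its prefixes. By the triangle inequality for Hamming distance, the number of points violating an equation is at most the total number moved by its short relators.

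(a) Take an action on $\Omega_0$ in which all points pass, and put $\Omega=\Omega_0\times\mathbb Z_2^2$. The old generators act on the first coordinate, and $J$ adds $(1,1)$ to the second.

Let $t_w$ be true exactly where $w$ fixes the point. Let $(c_w^1,c_w^2)$ be a proper colouring of the nontrivial cycles of $w$, and let $d_w^i$ at $\omega$ have the value of $c_w^i$ at $\omega w$. Then (3) holds throughout $\Omega_0$. Each literal acts as the identity above its true points and adds $(1,0)$ above its false points.

Write $w=a_0b_0$, where $a_0^2=b_0^2=1$ and both factors fix every fixed point of $w$. Two reflections of each cycle give such a factorization. Extend both factors by adding $(1,0)$ above the support of $w$. This realizes $w=\langle\bar t_w\rangle$.

For a literal $z$ in a clause, let $a$ add $(1,0)$ wherever $z$ is true. Let $b$ do the same, except that it adds $(0,1)$ where $z$ is the first true literal of the clause. Both are the identity elsewhere. The product over the clause is then $J$.

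The two members of each pair now square to the identity and have complementary supports. They therefore have $|\Omega|$ fixed points in total. Their product is an involution without fixed points, so it is conjugate to $J$. This proves (a).

(b) Call a point *good* if $J$ moves it, all equations hold at it, and exactly one member of each pair fixes it. At a good point, $\langle z\rangle$ fixes the point whenever $z$ is false. Hence every clause has a true literal, and (3) holds. If $t_w$ is true, then $w=\langle\bar t_w\rangle$ fixes the point. If $t_w$ is false, then the point and its image under $w$ have different colours. Thus every good point passes the test.

Let $n_0$ and $n_2$ count the points fixed by neither member and by both members of a pair, summed over pairs. Let $e'$ count the violations of equations. Then
$$n_2\le k\,\mathrm{fix}(J)+e',\qquad \delta|\Omega|\le n_0+n_2+e'+\mathrm{fix}(J).$$
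Since $\sum_i\mathrm{fix}(y_i)=k|\Omega|+n_2-n_0$, part (b) follows. □

### 4.2 A Complex of Bounded Degree

Let $\Gamma$ be a path $o_0,o_1,\dots$ with one vertex $o_i$, $i\ge1$, per generator, and with a 3-cycle attached at each such vertex. A generator is represented by the walk from $o_0$ to its 3-cycle, around it, and back. We build a simplicial 2-complex $\Delta$ in four steps.

1. Take the product of $\Gamma$ with a path, and split every square by a diagonal. Use one copy of $\Gamma$ as the base layer, one further layer for each relator, and one for each $y_i$.
2. In each further layer, let $z_1,\dots,z_\ell$ be the closed walk representing its word. Add a new cycle $x_1,\dots,x_\ell$ and the triangles $z_jz_{j+1}x_j$ and $z_{j+1}x_jx_{j+1}$, with cyclic indices. Triangulate the new polygon by a zigzag. This attaches a disc along the walk.
3. In the polygon of each $y_i$, declare one diagonal *soft*. All other edges of $\Delta$ are *hard*.
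4. Let $A_1A_2A_3$ be the 3-cycle of $J$ in the base layer. Add *marking triangles* $\tau_j=A_jA_{j+1}G_j$ for $j=1,2,3$, where $A_4=A_1$ and the $G_j$ are new vertices.

A vertex lies in at most 16 triangles from Step 1. A walk in Step 2 visits it at most six times, and each visit adds three triangles. New vertices lie in at most six triangles, and Step 4 affects only the base layer. Thus every vertex lies in at most 34 triangles.

Let $\Delta^\circ$ be obtained by deleting each soft edge and its two triangles. This turns the disc of $y_i$ into an annulus. Hence the fundamental group of $\Delta^\circ$ has the presentation of Lemma 2, and the 4-cycle around the $i$th hole is freely homotopic to $y_i^{\pm1}$.

A *labelling* assigns a set of $N$ points to each vertex, and a bijection between the endpoint sets to each hard edge. Composing bijections along a closed walk gives its *holonomy*. We need two facts.

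**(F1)** An action satisfying all relators gives a labelling in which every triangle of $\Delta^\circ$ has trivial holonomy and the generator walks realize the action. This is the covering space associated with the action.

**(F2)** Suppose the holonomy of each triangle of $\Delta^\circ$ moves at most $d$ points. Then the numbers of fixed points of two given freely homotopic closed walks differ by $O(d)$, with a computable constant. Indeed, search finds a sequence of rotations, backtracks and triangle moves between the walks. The first two operations preserve the number of fixed points, and a triangle move changes it by at most $d$.

### 4.3 The Network

Fix $K\ge3$ and a rational $r\in(0,1)$. All primaries and backups have reliability $r$. Put $s=1-r$.

The instance $I$ has two cloudlets for each vertex of $\Delta$ and two VNFs for each triangle. In $nI$, a vertex $A$ therefore has a *class* of $N=2n$ cloudlets, and a triangle has $N$ VNFs. The VNFs of a triangle form one *type*. Each cloudlet of class $A$ has one *slot* for each triangle containing $A$.

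The marking triangles need one modification. Their VNFs, and the cloudlets of their six vertices, are divided equally between signs $+$ and $-$. VNFs of different signs are different types. The slot of a cloudlet for $\tau_j$ has the sign of that cloudlet, except that slots for $\tau_3$ in class $A_1$ have the opposite sign.

Slots are enforced only through sizes. Number the types $1,\dots,p$, and give type $i$ size $35^{p+1}+35^i$. The capacity of a cloudlet is the total size of its slots. A cloudlet then holds at most as many backups as it has slots. By uniqueness of base-35 expansions, it is full only if it holds exactly one backup of each of its slot types. All prices are 1, and $B$ is the total capacity.

Call a feasible placement *tight* if all cloudlets are full and every VNF has three backups. In a tight placement, those backups lie on distinct cloudlets.

Give the two ends of each soft edge *levels* 0 and 1. Give all other vertices distinct integer levels of at least 2. Adjacent vertices then have different levels. For a cloudlet $v$ of class $A$ with $d_v$ slots, put
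$$\theta_v=\theta_A=W^{\mathrm{level}(A)},\qquad a_v=\Big(\frac{1-s^3}{1-s^4}\Big)^{d_v},\qquad q_v=\lambda\theta_v/a_v .$$
We will choose a large integer $W$ first and a small rational $\lambda>0$ afterwards. Let $\bar q=\max_vq_v$.

Write $k_f=k_f(\emptyset)$ and $\varphi(j)=\ln(1-s^{j+1})$. Then
$$g(P)=\sum_f\big(\varphi(k_f)-\varphi(0)\big)+\ln Z,\qquad Z=\mathbb E\prod_fw_f(X),\qquad w_f(X)=\frac{1-s^{1+k_f(X)}}{1-s^{1+k_f}}.\tag{4}$$

**Lemma 3.** *If $\bar q$ is below a computable positive threshold, then for every $n$ some optimal placement of $nI$ is tight.*

**Proof.** Take a feasible placement and put $d=\sum_f|k_f-3|$. Since $\varphi$ is increasing and strictly concave, there are computable $\beta,\beta'>0$ with
$$\varphi(j)\le\varphi(3)+\beta(j-3)-\beta'|j-3|$$
for all integers $j\ge0$. There are three slots per VNF, so $\sum_f(k_f-3)\le0$. The first sum in (4) is thus at least $\beta'd$ below its value for a tight placement.

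The unused capacity is at most $dc_{\max}$, where $c_{\max}$ is the largest size. Sizes are integers, so at most $dc_{\max}$ cloudlets are not full. Remove all backups of every VNF that uses such a cloudlet or has $k_f\ne3$. This affects at most $d(1+34c_{\max})$ VNFs and does not decrease $Z$.

The remaining backups occupy slots of their own types, and each type has three free slots per affected VNF. Fill these slots. By (2), each reinserted VNF multiplies $Z$ by at least $1-3\bar q$. The resulting tight placement is no worse, provided $(1+34c_{\max})|\ln(1-3\bar q)|\le\beta'$. □

For a tight placement, let $m_{uv}$ count the VNFs with backups on both $u$ and $v$. Define
$$\psi=\frac{(1-s^2)(1-s^4)}{(1-s^3)^2}\in(0,1),\qquad h(m)=1-\psi^m,\qquad Q(P)=\sum_{u<v}\theta_u\theta_v\,h(m_{uv}).$$

**Lemma 4.** *For $\lambda$ below a computable positive threshold, every tight placement of $nI$ satisfies*
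$$\big|g(P)-n\mu(\lambda)+\lambda^2Q(P)\big|\le L_1\lambda^3n .$$
*Here $\mu$ is a computable polynomial with $\mu(0)>0$, and $L_1$ is a computable constant. Neither depends on $n$ or $P$.*

**Proof.** Consider any family of nonincreasing factors with values in $(0,1]$ and value 1 at $\emptyset$. Suppose each factor depends on at most three cloudlets, and each cloudlet occurs in at most 34 factors. The expectation $Z$ of their product is a polynomial in the $q_v$.

Let $\rho=3^{-106}$ and allow complex $|q_v|\le\rho$. We claim that $Z\ne0$, and that $|Z/Z'-1|\le1/2$ whenever $Z'$ is obtained by omitting one factor $w$. We use induction on the number of factors.

Let $S$ be the set of cloudlets on which $w$ depends. Let $Z''$ omit $w$ and all factors meeting $S$, of which there are at most 102. By induction, $|Z''|\le2^{102}|Z'|$.

Fix $X\cap S=Y$. Each factor meeting $S$ becomes a constant in $(0,1]$ times a factor of the same kind. By induction, the conditional version $Z'_Y$ of $Z'$ satisfies $|Z'_Y|\le(3/2)^{102}|Z''|$. Therefore
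$$|Z-Z'|=\Big|\sum_{\emptyset\ne Y\subseteq S}(w(Y)-1)Z'_Y\prod_{v\in Y}q_v\prod_{v\in S\setminus Y}(1-q_v)\Big|\le28\rho\,3^{102}|Z'|\le\tfrac12|Z'|.$$
This proves the claim.

It follows that $\ln Z$ is analytic on this polydisc, with absolute value at most the number $n|U|$ of factors. By Cauchy's estimate, its Taylor terms of degree at least three sum to at most $2n|U|(\bar q/\rho)^3$ in absolute value when $\bar q\le\rho/2$.

For a tight placement, $\prod_fw_f$ equals $a_v$ at $X=\{v\}$ and $a_ua_v\psi^{m_{uv}}$ at $X=\{u,v\}$. The terms of $\ln Z$ of degree at most two are thus
$$-\sum_vq_v(1-a_v)-\tfrac12\sum_vq_v^2(1-a_v)^2-\sum_{u<v}q_uq_va_ua_v\,h(m_{uv}).$$
The last sum is $\lambda^2Q(P)$. The other two sums, and the first sum in (4), are proportional to $n$ and independent of $P$. □

### 4.4 Analysis of the Reduction

Put $\kappa=(1-\psi)^2$. For positive integers $i,j$,
$$h(i)+h(j)-h(i+j)=h(i)h(j)\ge\kappa,\tag{5}$$
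with equality for $i=j=1$. Let $d_{AA'}$ be the number of triangles containing the edge $AA'$, and put
$$Q_0=\sum_{AA'}\theta_A\theta_{A'}h(d_{AA'}).$$

**Lemma 5.** *One can compute $W$ such that the following hold. If $T$ halts, then for some $n$ a tight placement has $Q=N(Q_0+\kappa Wk)$. Otherwise, for every $n$, every tight placement has $Q\ge N(Q_0+\kappa W(k+\delta))$.*

**Proof.** Suppose $T$ halts. Apply (F1) to the action of Lemma 2(a), and identify the points at each vertex with its cloudlets. The number $N=|\Omega|$ is even. For each triangle, the bijections on its hard edges partition its three classes into $N$ triples. Place one VNF on each triple.

The holonomy around $A_1A_2A_3$ is an involution without fixed points. Choose signs on $A_1$ that it reverses, and transport them to $A_2$, $A_3$ and the $G_j$. The placement then respects all slots and is tight.

On a hard edge, all triangles use the same bijection. On the $i$th soft edge, its two triangles agree at exactly $\mathrm{fix}(y_i)$ points. Each disagreement adds $\kappa W$ to $Q$, and there are $2kN-kN$ disagreements. This proves the first assertion.

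Now suppose $T$ does not halt, and take any tight placement. We first bound $Q$ from below and then extract a labelling.

*Bounding $Q$.* Let $\pi_A$ count the pairs of cloudlets within class $A$ that share a VNF. A triangle containing $A$ has $N$ VNFs and $N$ slots in $A$, and its VNFs occupy disjoint sets of cloudlets. Hence at most $\pi_A$ of them have several backups in $A$, and at most $2\pi_A$ have none.

Consider an edge $AA'$, where $A$ has the higher level. A cloudlet $v$ of class $A'$ hosts $d_{AA'}$ VNFs from triangles containing this edge. Call $v$ *deficient* for the edge if one of these VNFs has no backup in $A$. At most $34\cdot2\cdot3\,\pi_A=204\pi_A$ cloudlets are deficient. Call $v$ *split* if it is not deficient and shares VNFs with at least two cloudlets of $A$.

By (5), a cloudlet $v$ that is not deficient satisfies
$$\sum_{u\text{ in class }A}h(m_{uv})\ge h(d_{AA'})+\kappa\,\mathbf 1_{v\text{ split}}.$$
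A vertex has at most 68 edges. Deficient cloudlets on the edges whose higher end is $A$ therefore reduce this bound on $Q$ by at most $68\cdot204\,\pi_A\theta_A^2/W$. The pairs within $A$ add at least $\kappa\pi_A\theta_A^2$. For $W\ge28000/\kappa$, the reduction is at most half of this addition.

Let $S_{\rm soft}$ be the number of splits on soft edges. Let $d$ be the number of splits on hard edges plus $\sum_{\mathrm{level}(A)\ge1}\pi_A$. Soft edges have weight $\theta_A\theta_{A'}=W$, and hard edges have weight at least $W^2$. Hence
$$Q\ge NQ_0+\kappa WS_{\rm soft}+\tfrac12\kappa W^2d.\tag{6}$$

*Extracting a labelling.* The constants in $O(d)$ below are computable and independent of $W$ and $n$.

Call a VNF *proper* if it has one backup in each class of its triangle. A triangle has at most one vertex of level 0, so an improper VNF repeats or misses a class of positive level. Thus $O(d)$ VNFs are improper. Within each type, they occupy equally many slots in all three classes. Redistribute these slots to make all VNFs proper. This changes the split counts by $O(d)$.

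Each triangle now defines mutually consistent bijections between its three classes. Label each hard edge with the bijection of one triangle containing it, using the marking triangles on $A_1A_2A_3$. Every other triangle on that edge disagrees with the label at $O(d)$ points. Hence the holonomy of each triangle of $\Delta^\circ$ moves $O(d)$ points. The holonomy of $A_1A_2A_3$ reverses signs and has no fixed point.

Let the generators act by the holonomies of their walks. By (F2), the quantity $e$ in Lemma 2(b) is $O(d)$. The number of splits on the $i$th soft edge is within $O(d)$ of the number of points moved by the surrounding 4-cycle. By (F2) again, it is at least $N-\mathrm{fix}(y_i)-O(d)$. Lemma 2(b) now gives
$$S_{\rm soft}\ge(k+\delta)N-L_2d$$
for a computable $L_2$. Choose $W\ge\max\{28000/\kappa,2L_2\}$ and substitute into (6). □

**Theorem 1.** *Fix $K\ge3$ and a rational $r\in(0,1)$. An algorithm maps each Turing machine $T$ to an instance $I_T$ and rationals $0<\xi_T<\xi'_T$ such that*
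$$T\text{ halts}\ \Rightarrow\ \mathrm{rate}(I_T)\ge\xi'_T,\qquad T\text{ does not halt}\ \Rightarrow\ \mathrm{rate}(I_T)\le\xi_T .$$
*In $I_T$, all instance reliabilities equal $r$, all $q_v\le1/2$, each cloudlet has room for at most 34 backups, and the budget is not binding.*

**Proof.** Take $W$ from Lemma 5, and put $z=\mu(\lambda)-2\lambda^2(Q_0+\kappa Wk)$. For small $\lambda$, Lemmas 3–5 show that the rate is at least $z-L_1\lambda^3$ if $T$ halts, and at most $z-2\kappa W\delta\lambda^2+L_1\lambda^3$ otherwise.

Compute a rational $\lambda$ small enough that Lemmas 3 and 4 apply, $\bar q\le1/2$, both bounds are positive, and $L_1\lambda\le\kappa W\delta/2$. The two bounds are computable reals separated by at least $\kappa W\delta\lambda^2$. Choose $\xi_T<\xi'_T$ between them. □

## 5 Approximation Algorithm for the Finite Problem

We return to arbitrary instances satisfying the assumptions of Section 3.1.

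### 5.1 Patterns

Fix $0<\epsilon<1$ and an integer
$$t\ge\frac{\alpha_1(3K+D+3)}{\alpha_0\epsilon}.$$
Divide the allowed range of each probability into $t$ equal intervals, and round to left endpoints. This sorts VNFs into $t^2$ *grades* and cloudlets into $t$ grades.

A *VNF label* is a pair $(i,j)$, where $i$ is a VNF grade and $1\le j\le t$. A *cloudlet label* is a cloudlet grade together with a nonempty multiset of at most $D$ VNF labels. The number of labels is a constant.

A *pattern* $H$ is a nonempty bipartite multigraph of labelled VNF nodes and cloudlet nodes, with no isolated node. VNF nodes have degree at most $K$. The label of a cloudlet node lists the labels at the other ends of its edges.

Let $|H|$ be the number of edges, $\nu(H)$ the vector counting the nodes of each label, and $\hat g(H)$ the gain under the rounded probabilities. A pattern carries no sizes, capacities or prices.

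**Lemma 6.** *There is $M=M(K,D,\gamma,t)$ with the following property. For every pattern $H^*$, there are a pattern $H$ with $|H|\le M$ and a positive integer $y\le|H^*|/|H|$ such that*
$$y\,\hat g(H)\ge\hat g(H^*)-|H^*|/t,\qquad\big\|(y\,\nu(H)-\nu(H^*))^+\big\|_1\le|H^*|/t .$$

**Proof.** By Lemma 1, the points $(\nu(H),\hat g(H))/|H|$ form a bounded subset of a finite-dimensional space. Finitely many of them are therefore $\frac1{2t}$-dense in this set in the $\ell_1$ norm. Let $M_0$ bound the sizes of the corresponding patterns, and put $M=\lceil2t\alpha_1M_0\rceil$.

If $|H^*|\le M$, take $H=H^*$ and $y=1$. Otherwise, take the nearest chosen pattern $H$ and $y=\lfloor|H^*|/|H|\rfloor$. Rounding down increases no count, and it loses gain at most $\alpha_1M_0\le|H^*|/(2t)$. □

### 5.2 Approximation Algorithm

The algorithm guesses a stock of real VNFs and cloudlets for each label. It then fills copies of one small pattern from that stock.

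**Algorithm 1.** Placement by repeated patterns

**Input:** An instance $I$ and integers $t,M$.

**Output:** A feasible placement.

1. Record every feasible placement with fewer than $t^4$ backups.
2. Enumerate an integer $z_i\ge0$ for each VNF grade $i$, with $tz_i$ at most the number of VNFs of that grade. Also enumerate a count in $\{0,\dots,|V|\}$ for each cloudlet label. For each choice, perform Steps 3–5.
3. Sort the VNFs of grade $i$ by nondecreasing size. The stock of label $(i,j)$ is the $j$th block of $z_i$ VNFs, and $c_{ij}$ is its largest size, or 0 if it is empty. The *nominal load* of a cloudlet label is the sum of $c_{ij}$ over its multiset.
4. By minimum-cost bipartite matching, give each cloudlet label its prescribed number of distinct cloudlets. A cloudlet must have the right grade and room for the nominal load, and it costs its price times that load. Discard the choice if no matching of cost at most $B$ exists.
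5. For each pattern $H$ with $|H|\le M$ and each $y\le D|V|$, take $y$ copies of $H$. Assign their nodes to distinct stock members of the same label while the stock lasts. Record the placement formed by the edges with both ends assigned.
6. Return the recorded placement with the largest reliability.

### 5.3 Algorithm Analysis

**Theorem 2.** *Fix $K,D,\gamma$ and $\epsilon$. With $t$ as above and $M$ from Lemma 6, Algorithm 1 runs in polynomial time on instances satisfying Section 3.1. It returns a feasible placement with gain at least $(1-\epsilon)\mathrm{OPT}(I)$, all of whose cells have size at most $\max\{M,t^4\}$.*

**Proof.** In Step 5, no actual load exceeds its nominal load, so all recorded placements are feasible. Their cells have the stated size. There are polynomially many choices, and (1) can be evaluated exactly, cell by cell, in polynomial time.

Let $P^*$ be optimal and put $b=|P^*|$. If $b<t^4$, Step 1 records it. Assume $b\ge t^4$.

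Suppose $n_i$ VNFs of grade $i$ have backups in $P^*$, and put $z_i=\lfloor n_i/(t+1)\rfloor$. Sort these VNFs by size. For $1\le j\le t$, give label $(i,j)$ to those in positions $jz_i+1,\dots,(j+1)z_i$. Delete the backups of the others. The number deleted is at most
$$K\sum_i(z_i+t)\le Kb/t+Kt^3\le2Kb/t<b.$$
The remaining backups define a pattern $H^*$. By Lemma 1,
$$\hat g(H^*)\ge g(P^*)-\alpha_1(2K+1)b/t.\tag{7}$$

Consider the iteration with these $z_i$ and the cloudlet counts of $H^*$. Every VNF that received label $(i,j)$ in $P^*$ has size at least $c_{ij}$. The nominal load of each cloudlet of $H^*$ is thus at most its load in $P^*$. Step 4 therefore succeeds, and the stock has count vector $\nu(H^*)$.

Take $H$ and $y$ from Lemma 6. At most $b/t$ nodes remain unassigned in Step 5, so at most $(K+D)b/t$ edges are lost. Restoring the true probabilities costs at most $\alpha_1b/t$. Together with Lemma 6 and (7), the recorded gain is at least
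$$g(P^*)-\alpha_1(3K+D+3)b/t\ \ge\ g(P^*)-\epsilon\alpha_0b\ \ge\ (1-\epsilon)g(P^*).\qquad\square$$

Algorithm 1 can be run without knowing the constant in Lemma 6. If $M$ grows like the double logarithm of the input length, the running time stays polynomial, and the ratio holds for all sufficiently long inputs.

## 6 Approximation Algorithm for the Large-Network Problem

### 6.1 LP Formulation

For fixed $K,D,\gamma$, let $M^*(\epsilon)$ be the least integer such that every instance has a feasible $(1-\epsilon)$-optimal placement with cells of size at most $M^*(\epsilon)$. It is finite by Theorem 2.

Given $I$ and $M$, list all cells $H$ of size at most $M$ that are built from copies of the VNFs and cloudlets of $I$ and respect capacities. Let $n_a(H)$ count the copies of $a\in U\cup V$ in $H$. Define $\mathrm{LP}_M(I)$ as
$$\max\Big\{\sum_Hg(H)x_H:\ \sum_Hn_a(H)x_H\le1\ \ \forall a,\quad\sum_H\mathrm{cost}(H)x_H\le B,\quad x\ge0\Big\}.$$

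### 6.2 Algorithm Analysis

**Lemma 7.** *For every $M$, $\mathrm{LP}_M(I)\le\mathrm{rate}(I)$. If $M\ge M^*(\epsilon)$, then also $\mathrm{LP}_M(I)\ge(1-\epsilon)\,\mathrm{rate}(I)$.*

**Proof.** For a feasible $x$, taking $\lfloor nx_H\rfloor$ disjoint copies of each $H$ gives a feasible placement of $nI$. Conversely, take a $(1-\epsilon)$-optimal placement of $nI$ with cells of size at most $M$. Its cell counts, divided by $n$, form a feasible $x$. Let $n\to\infty$ in both constructions. □

**Theorem 3.** *Fix $K\ge3$, $D\ge34$ and $0<\gamma\le1/2$, and consider the instances satisfying Section 3.1.*

*(i) For every fixed $\epsilon>0$, some polynomial-time algorithm estimates $\mathrm{rate}(I)$ within a factor $1\pm\epsilon$.*

*(ii) No algorithm does so when a rational $\epsilon>0$ is part of the input.*

*(iii) For every computable $F:\mathbb N\to\mathbb N$, we have $M^*(1/j)>F(j)$ for all sufficiently large $j$.*

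**Proof.** (i) For $M=M^*(\epsilon/2)$, the program has polynomial size. Its objective coefficients are logarithms of rationals and are at least $\alpha_0$. Approximate them to relative error $\epsilon/2$, solve the program, and apply Lemma 7.

(ii) Use Theorem 1 with $r=1/2$. An estimate with $(1+\epsilon)\xi_T<(1-\epsilon)\xi'_T$ would decide whether $T$ halts.

(iii) For each $T$, compute $j_T$ with $(1-1/j_T)\xi'_T>\xi_T$. Given $M$, evaluate $\mathrm{LP}_M(I_T)$ with error less than half the gap between these two numbers, and compare the result with their midpoint. This procedure always terminates. By Lemma 7, it correctly decides whether $T$ halts whenever $M\ge M^*(1/j_T)$.

Let $j(\ell)$ be a strictly increasing computable function that bounds $j_T$ for all machines of description length at most $\ell$. Suppose $F(j)\ge M^*(1/j)$ for infinitely many $j$. We may assume that $F$ is nondecreasing. Since $M^*(1/j)$ is also nondecreasing, infinitely many $\ell$ satisfy
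$$F(j(\ell+1))\ge M^*(1/j(\ell)).\tag{8}$$

Let $T_\ell$ apply the procedure with $M=F(j(\ell+1))$ to every machine of length at most $\ell$. It then runs all machines declared to halt, and outputs a number larger than all their outputs. The description of $T_\ell$ has length $O(\log\ell)$. For a large $\ell$ satisfying (8), the machine $T_\ell$ halts and belongs to its own list. Its output then exceeds itself, a contradiction. □

The numbers $\mathrm{OPT}(nI)/n$ are computable lower bounds converging to the rate. Part (ii) therefore implies that no computable sequence of valid upper bounds converges to the rate on every instance. This covers any computable hierarchy of linear, semidefinite or entropy relaxations.

## 7 Conclusion

We studied budgeted backup placement on failing cloudlets, with independent primaries, bounded numbers of backups per VNF and per cloudlet, and fixed bounds on the probabilities. Cells of bounded size are nearly optimal, and such placements can be found in polynomial time for each fixed accuracy. With at least three backups per VNF and room for 34 per cloudlet, neither the necessary cell size nor the large-network optimum is computable.

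The negative result concerns arbitrarily high accuracy and uses unequal cloudlet failure probabilities. It does not exclude a single approximation scheme for finite networks that uses cells of unbounded size. That question remains open, as do the case of two backups per VNF and the extension of Theorem 2 to primaries that share failing cloudlets.

## References

[1] J. Li, W. Liang, W. Xu, Z. Xu, X. Jia, A. Y. Zomaya, and S. Guo, "Budget-aware user satisfaction maximization on service provisioning in mobile edge computing," *IEEE Trans. Mobile Comput.*, 2023, doi: 10.1109/TMC.2022.3205427.

[2] H. Yu and P. B. Gibbons, "Optimal inter-object correlation when replicating for availability," *Distrib. Comput.*, vol. 21, 2009.

[3] A. Cidon, S. Rumble, R. Stutsman, S. Katti, J. Ousterhout, and M. Rosenblum, "Copysets: Reducing the frequency of data loss in cloud storage," in *Proc. USENIX ATC*, 2013.

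[4] K. A. Mills, R. Chandrasekaran, and N. Mittal, "Algorithms for optimal replica placement under correlated failure in hierarchical failure domains," arXiv:1701.01539.

[5] J. Li, W. Liang, M. Huang, and X. Jia, "Reliability-aware network service provisioning in mobile edge-cloud networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 31, no. 7, 2020.

[6] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM J. Comput.*, vol. 35, 2005.

[7] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\epsilon$ in linear time," *Combinatorica*, vol. 1, 1981.

[8] L. Lovász, *Large Networks and Graph Limits*. Amer. Math. Soc., 2012, ch. 19.

[9] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[10] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

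[11] C. Lyons, G. Terlov, and Z. Vidnyánszky, preprint on regularity lemmas for bounded-degree graphs, 2025.

[12] M. Chapman and A. Lubotzky, "Stability of homomorphisms, coverings and cocycles I: Equivalence," preprint, 2023.

[13] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[14] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.
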